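# Parameterized Complexity and Inapproximability of Counting Turns in the Line-Based Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the line-based Dial-a-Ride Problem (liDARP), $k$ vehicles of capacity $c$ serve as many requests as possible along a sequence of $h$ stops. MinTurn asks how many turns per vehicle an optimal solution needs. Lauerbach, Reiter, and Schmidt proved that both problems are fixed-parameter tractable (FPT) in $k$, $c$, $h$, and the time horizon $t$ together. We show that $h$ and $t$ suffice, and we classify every other subset of the four parameters.

Their question whether $c$ and $h$ suffice has two answers. With time windows, both problems are strongly NP-hard for one vehicle with one seat on three stops. Without time windows, MinTurn is FPT in $c$ and $h$. It is then even FPT in $h$ alone if there are no shortcuts or no service times.

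Finally, with shortcuts and unbounded capacity, MinTurn is NP-hard to approximate within any constant factor, even without time windows. The previous lower bound was 3.

## 1 Introduction

Line-based ridepooling keeps the stops of a bus line but replaces its timetable by service on demand. Vehicles may skip stops and may reverse whenever they are empty. The resulting routing problem is the *line-based Dial-a-Ride Problem* (liDARP) [19]. Lauerbach et al. [13] studied its complexity together with that of *MinTurn*, which counts the turns needed in an optimal solution.

A line usually has few stops compared with its number of passengers. We therefore ask how much a small number of stops helps when the fleet and the vehicles may be large. We also ask how well MinTurn can be approximated when there are many stops.

Section 2 defines the problems, Section 3 reviews earlier work, and Section 4 summarizes our results. The lower bounds follow in Section 5 and the algorithms in Section 6. Section 7 lists open questions. Statements marked with ⋆ are proved in the appendix.

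## 2 Problem Definition

We use the model of [13]. A *line* consists of stops $1,\dots,h$ with symmetric integer distances $t_{i,j}\ge1$ for $i\ne j$, and $t_{i,i}=0$. As in [19], the distances obey the triangle inequality. There are *no shortcuts* if $t_{i,j}=\sum_{v=i}^{j-1}t_{v,v+1}$ for all $i<j$.

An instance has $k$ vehicles of *capacity* $c$ and $n$ *requests* $p=([o_p,d_p],[e_p,l_p])$. Each request is one passenger with origin $o_p$, destination $d_p\neq o_p$, and *time window* $[e_p,l_p]$. Its direction is *ascending* if $o_p<d_p$ and *descending* otherwise. We are also given a *service time* $t_{\rm s}\in\mathbb N_0$, a *turn time* $t_{\rm turn}\in\mathbb N_0$, and a *service promise* $\alpha\ge1$.

A *route* is a sequence of *waypoints*, containing a pick-up and a later drop-off for each request that it serves. A waypoint has a stop and the direction of its request. Between consecutive waypoints $w,w'$, the vehicle turns $\theta(w,w')$ times. This number is 1 if their directions differ. It is 2 if the directions agree and reaching $w'$ requires driving backwards, and it is 0 otherwise.

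A *tour* is a route with timestamps $T(w)\in\mathbb N_0$. It is *feasible* if the following conditions hold.

- **(T1)** Consecutive waypoints $w,w'$ at stops $i,j$ satisfy $T(w')\ge T(w)+t_{\rm s}+t_{i,j}+\theta(w,w')\,t_{\rm turn}$.
- **(T2)** The vehicle never holds more than $c$ passengers, and it is empty when it turns.
- **(T3)** If $p$ is picked up at time $T$ and dropped off at time $T'$, then $e_p\le T$ and $T'\le l_p$, and the *ride time* $T'-T-t_{\rm s}$ is at most $\alpha\, t_{o_p,d_p}$.

A route is feasible if it has feasible timestamps. The turns divide a tour into *subtours* and a route into *subroutes*. A final turn is counted as well, so a nonempty tour has $1+\sum\theta(w,w')$ turns.

The liDARP asks for at most $k$ feasible tours that serve disjoint sets of requests and, in total, as many requests as possible. Tours may start and end anywhere. MinTurn asks for the least $\tau$ such that some optimal liDARP solution has at most $\tau$ turns in every tour.

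*Conventions.* The *time horizon* is $t=\max_p l_p+1$, and we assume $k,c\le n$. An instance has *no time windows* if all windows are $[0,\infty)$, and *no service promise* if $\alpha=\infty$. Two requests *overlap* if they have the same direction and share a segment between neighboring stops. Requests with equal origin, destination, and window have the same *type*. The *profile* of a route counts the requests of each type that it serves. The notation $O^*$ hides factors polynomial in the input size.

## 3 Related Work

The complexity of dial-a-ride problems on a line was studied by de Paepe et al. [16] and Bjelde et al. [2]. Reiter et al. [19] introduced the liDARP, and Barth et al. [1] added transfers. For minimizing travel cost in general metrics, Zhao and Xiao [22] recently proved superconstant inapproximability under the Exponential Time Hypothesis.

The closest work is that of Lauerbach et al. [13]. Table 1 lists their lower bounds and parameterized algorithms, which to our knowledge are the best known. They ask whether these algorithms can be improved, and in particular whether there is an FPT algorithm in $c$ and $h$.

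**Table 1.** Results of [13].

| Problem | Time windows | Result | Ref. in [13] |
|---|---|---|---|
| MinTurn | no | strongly NP-hard without shortcuts | Thm. 3 |
| MinTurn | no | strongly NP-hard without service times | Thm. 4 |
| MinTurn | no | NP-hard to approximate below factor 3 | Cor. 1 |
| both | yes | strongly NP-hard, with $h$ unbounded | Thm. 5 |
| both | yes | time $O^*((h^2t^3ck)^{2tck})$ | Thm. 6 |
| MinTurn | no | time $O^*(n^{h^2}h^{4ch})$ | Thm. 7 |

Our algorithms draw on work about packing problems with few item types. We adapt the pigeonhole argument of Eisenbrand and Shmonin [3] and apply the integer cone theorem of Goemans and Rothvoss [7]. Faster algorithms for such packing problems have appeared recently [9, 12], but we do not need them. The main difficulty in applying [7] is that feasibility of a subroute depends on the order in which passengers board and leave.

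We encode these orders by a variant of the weighted incidentor colorings studied by Vizing [21]. We simplify the colorings along alternating paths, as in the proof of Kőnig's edge-coloring theorem. We then use the standard description of walks by flows; see Seidl et al. [20].

Our inapproximability proof permutes the colors of a 3-coloring, as in the zero-knowledge protocol of Goldreich et al. [8]. Feige and Kilian [6] used this kind of randomization to prove hardness of graph coloring.

## 4 Our Contribution

For instances with time windows, we remove both $k$ and $c$ from the parameters of [13, Thm. 6]. We also show that neither remaining parameter can be removed, even if $k$ and $c$ are put back, unless FPT = W[1]. Table 2 covers all sixteen parameter sets. Here *para-NP-hard* means NP-hard for constant parameter values.

**Table 2.** liDARP and MinTurn, with time windows and shortcuts allowed.

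| Parameter set $X\subseteq\{k,c,h,t\}$ | Complexity | Ref. |
|---|---|---|
| $h,t\in X$ | FPT | Thm. 4 |
| $k,t\in X$ and $h\notin X$ | in XP and W[1]-hard | Thms. 3, 4 |
| $t\in X$ and $h,k\notin X$ | para-NP-hard | Thm. 3 |
| $t\notin X$ | para-NP-hard | Thm. 2 |

Without time windows, the liDARP is solvable in polynomial time [13], so only MinTurn is of interest. Table 3 gives our results. In particular, both NP-hard cases of [13, Thms. 3 and 4] are FPT in the number of stops alone. For instances that have both shortcuts and service times, we do not settle whether $h$ alone suffices.

**Table 3.** MinTurn without time windows.

| Restriction | Result | Ref. |
|---|---|---|
| none | FPT in $c,h$; randomized time $O^*((ch)^{O(h^2)})$ | Thm. 5 |
| no service times | FPT in $h$, in time $O^*(2^{O(h^6\log^3h)})$ | Thm. 6 |
| no shortcuts | FPT in $h$ | Thm. 7 |
| no service times; $c,h$ unbounded | no constant-factor approximation unless P = NP | Thm. 1 |

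## 5 Hardness Results

We start with the approximability of MinTurn and reduce from the following game.

**Definition 1 (Coloring game).** Let $G=(V,E)$ be a graph and $\ell\ge1$. A *question pair* consists of $\mathbf e\in E^\ell$ and $\mathbf v\in V^\ell$ with $v_i\in e_i$ for all $i$. One such pair is drawn uniformly at random. The first player sees $\mathbf e$ and, for each $i$, assigns two distinct colors from $\{1,2,3\}$ to the ends of $e_i$. The second player sees $\mathbf v$ and, for each $i$, assigns a color to $v_i$. They win if they agree on $v_i$ in every coordinate $i$.

Petrank [17] showed that, for some $\eta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\eta$-fraction of the edges monochromatic. In the second case, the players win with probability at most $1-\eta/2$ when $\ell=1$. By Raz's parallel repetition theorem [18], they then win with probability at most $\lambda^\ell$ for every $\ell$, where $\lambda<1$ depends only on $\eta$.

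**Theorem 1.** *Consider MinTurn with shortcuts and with $k$ and $c$ part of the input. The following hold even for $\alpha=1$, distances at most $h$, and no time windows, service times, or turn times.*

1. *Approximating $\tau$ within any constant factor is NP-hard.*
2. *For every fixed $\varepsilon>0$, no polynomial-time algorithm approximates $\tau$ within $2^{\log^{1-\varepsilon}n}$, unless every problem in NP is solvable in quasi-polynomial time.*

*Proof.* Given $G$ and $\ell$, create a *layer* for each question of each player. The layer contains one stop for each possible answer. The line runs through the layers one after another, beginning with all layers of the first player. Distinct stops in the $i$-th and $j$-th layer have distance $\max\{1,|i-j|\}$, which defines a metric.

For each question pair $(\mathbf e,\mathbf v)$ and each of the $6^\ell$ answers to $\mathbf e$, create a request from that answer to the unique answer to $\mathbf v$ that agrees with it. Set $k=6^\ell$ and $c=(2|E|)^\ell$, the number of question pairs. There are $kc$ requests. An optimal solution serves all of them, since they can be served one at a time.

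*Observation 1: A feasible subtour uses at most one stop per layer.* All origins precede all destinations. If a subtour uses two stops of an origin layer, a passenger picked up at the first is still on board at the second. If it uses two stops of a destination layer, a passenger dropped off at the second was on board at the first. In both cases the ride takes longer than the difference of its layer numbers. This violates $\alpha=1$.

*Observation 2: Any set of requests using at most one stop per layer fits into one subtour.* Such a set contains at most one request per question pair, so it respects the capacity. Visiting its stops in order delays nobody.

Suppose that $\chi$ is a proper 3-coloring of $G$. For each tuple $(\pi_1,\dots,\pi_\ell)$ of permutations of the three colors, select in every layer the answer that colors coordinate $i$ according to $\pi_i\circ\chi$. Requests that start at selected stops also end at selected stops. By Observation 2, one subtour serves them all. Every answer of the first player is selected by exactly one of the $6^\ell$ tuples. Hence $\tau=1$.

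Suppose instead that the players win with probability at most $\lambda^\ell$. By Observation 1, the stops of a feasible subtour extend to strategies for both players. The requests of the subtour belong to distinct question pairs on which these strategies win. Thus each subtour serves at most $\lambda^\ell c$ requests. At least $k\lambda^{-\ell}$ subtours are needed, and so $\tau\ge\lambda^{-\ell}$.

The construction takes time $|V|^{O(\ell)}$. Taking $\ell$ to be a large constant proves the first claim. For the second, take $\ell=\lceil\log^C|V|\rceil$ with $C/(C+1)>1-\varepsilon$. Then $\log n=O(\log^{C+1}|V|)$, so $\lambda^{-\ell}>2^{\log^{1-\varepsilon}n}$ for large $|V|$. ∎

Next, we show that time windows cause hardness on very short lines. We use the following result of Elffers and de Weerdt [5]. Given jobs $j$ with integer release times $r_j$, integer deadlines $D_j$, and lengths $s_j\in\{2,3\}$, it is strongly NP-complete to decide whether one machine can process all of them without preemption.

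**Theorem 2.** *For all fixed $k,c\ge1$, liDARP and MinTurn with time windows are strongly NP-hard on $h=3k$ stops, even without shortcuts, service promise, service times, and turn times.*

*Proof.* We may assume $0\le r_j\le D_j-s_j$ for all jobs. Let $J\ge1$ be the largest number of jobs that can be scheduled together. It suffices to recover $J$ from either problem.

First let $k=1$. Place three stops at positions $0,2,3$ of the real line. For each job $j$, create $c$ requests from position $0$ to position $s_j$, with window $[2r_j,\,2D_j-s_j]$. Call a subtour that carries passengers a *trip*.

*Observation 1: One can serve $cJ$ requests with $2J-1$ turns.* Take a schedule of $J$ jobs with integer start times. If job $j$ starts at time $S$, leave position $0$ with its $c$ requests at time $2S$. They arrive in time, and the vehicle is back at time $2(S+s_j)$.

*Observation 2: No tour serves more than $cJ$ requests.* Form a bipartite multigraph between jobs and trips, with one edge per served request. All passengers of a trip board at position $0$, so the maximum degree is at most $c$. By Kőnig's theorem, the edges split into $c$ matchings.

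Consider one matching. Suppose it assigns job $j$ to a trip whose last pick-up is at time $T$. Then $2r_j\le T\le2D_j-2s_j$, and no later trip has a pick-up before $T+2s_j$. Starting each matched job at the corresponding time $\lfloor T/2\rfloor$ therefore gives a feasible schedule. Hence every matching has at most $J$ edges.

The liDARP optimum is thus $cJ$. Attaining it requires at least $J$ trips, all ascending, so $\tau=2J-1$.

For larger $k$, place $k$ copies of the instance along the line, separated by gaps longer than $t$. Each vehicle can work in only one copy. The optimum is $kcJ$, every vehicle must serve $cJ$ requests, and again $\tau=2J-1$. ∎

A short time horizon does not suffice on its own either.

**Theorem 3 (⋆).** *With time windows and shortcuts, but without service promise, service times, and turn times, both liDARP and MinTurn are*

1. *W[1]-hard in $c+t$ for $k=1$, and*
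2. *strongly NP-hard for $c=1$ and $t=6$.*

## 6 Parameterized Algorithms

Recall that an algorithm is FPT in a parameter $s$ if it runs in time $O^*(f(s))$ for a computable function $f$. It is XP if it runs in time polynomial in the input size, with a degree depending on $s$.

Without service times, we can fix the movement of a vehicle and then fill its seats independently. The next lemma optimizes over such choices. Its running time is polynomial in the numbers of vehicles and seats.

**Lemma 1 (⋆).** *Let $\mathcal F$ be an explicitly given nonempty family of subsets of $\{0,\dots,\Delta\}^m$, each containing $0$, where $m,\Delta\ge1$. Let $k,\kappa\ge1$ and $\bar x\in\mathbb N_0^m$. Call a sum of $\kappa$ vectors from a single member of $\mathcal F$, with repetitions allowed, a* load. *One can find $k$ loads whose sum $y$ maximizes $\|y\|_1$ subject to $y\le\bar x$ in time*
$$O^*\big(2^{O(m^3\log^3(2m\Delta))}\big).$$

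**Theorem 4.** *For instances with finite time horizon $t$, both liDARP and MinTurn can be solved in time $O^*(2^{O((ht)^6\log^3(ht))})$. They can also be solved in time $O^*(h^{kt}\,2^{(kt)^{O(1)}})$.*

*Proof.* There are $m\le h^2t^2$ types. Let $\bar x$ count the requests of each type. Let $\mathrm{opt}(z)$ be the largest number of requests that can be served with at most $z$ turns per vehicle. We have $\mathrm{opt}(0)=0$, and we compute $\mathrm{opt}(z)$ for $z\ge1$ as follows.

If $t_{\rm s}\ge1$, a tour has at most $t$ waypoints. We enumerate all tours by choosing a type and two timestamps for each passenger, which gives at most $(mt^2+1)^t$ candidates. Let $F$ consist of $0$ and the profiles of the feasible candidates with at most $z$ turns. Lemma 1 with $\mathcal F=\{F\}$ and $\kappa=1$ yields $\mathrm{opt}(z)$.

Now let $t_{\rm s}=0$. A *visit* consists of a stop, a direction, and a time in $\{0,\dots,t-1\}$. A *skeleton* is a sequence of at most $2t$ visits that satisfies (T1), with $\theta$ and the number of turns defined as for waypoints. A *ride* on a skeleton is a type together with indices $i<j$ such that:

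- visits $i$ and $j$ are at its origin and destination, and their times satisfy (T3);
- visits $i,\dots,j$ have its direction, and there is no turn between them.

A *seat* is a set of rides whose index intervals $[i,j]$ have disjoint interiors. For each skeleton $\sigma$ with at most $z$ turns, let $F_\sigma$ be the set of profiles of its seats. All these sets can be listed in time $O^*(2^{O(t\log(ht))})$, and their entries are at most $2t$. We claim that, for $\kappa=c$, the loads bounded by $\bar x$ are exactly the profiles of feasible tours with at most $z$ turns.

Given such a tour, merge consecutive waypoints with equal stop, direction, and time into a visit. Waypoints with equal time are at the same stop. Among them, the direction changes at most once: after a change, the next waypoint is a pick-up, and that passenger stays on board until a later time. We therefore obtain a skeleton with at most $2t$ visits and the same number of turns. Each passenger defines a ride, and at most $c$ rides cover any step of the skeleton. Greedy interval coloring splits the rides into $c$ seats.

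Conversely, take $c$ seats on one skeleton. At each visit, perform the drop-offs and then the pick-ups, and omit visits where nothing happens. This respects the capacity and (T3). The distances satisfy the triangle inequality, and so does $\theta$, directly from its definition. Hence (T1) still holds and the number of turns does not grow. Every turn of the resulting tour spans a turn of the skeleton, during which no ride is active. This proves the claim, so Lemma 1 again yields $\mathrm{opt}(z)$.

In both cases, a tour has at most $4t$ turns. The liDARP optimum is $\mathrm{opt}(4t)$, and $\tau$ is the least $z$ attaining it. This gives the first running time.

For the second, note that a solution has waypoints at no more than $kt$ distinct stops. Run the algorithm on every set of $\min\{h,kt\}$ stops, keeping the requests with both ends in that set. For each $z$, take the best result. ∎

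Theorems 2, 3, and 4 together give the classification.

**Corollary 1.** *Parameterize liDARP or MinTurn, with time windows and shortcuts allowed, by $X\subseteq\{k,c,h,t\}$. The problem is FPT if $\{h,t\}\subseteq X$. Otherwise, it is in XP and W[1]-hard if $\{k,t\}\subseteq X$. In all remaining cases it is para-NP-hard.*

From now on, there are no time windows. We rely on the following reduction to subroutes.

**Lemma 2 ([13, Lemma 3]).** *In an instance without time windows, let $N^\uparrow$ and $N^\downarrow$ be the least numbers of feasible subroutes that serve all ascending and all descending requests, respectively. Then*
$$\tau=\max\left\{\left\lceil\frac{N^\uparrow+N^\downarrow}{k}\right\rceil,\ 2\left\lceil\frac{\max\{N^\uparrow,N^\downarrow\}}{k}\right\rceil-1\right\}.$$

By symmetry, it suffices to compute $N^\uparrow$. The types are now the $m=\binom h2$ pairs $i<j$, and $\bar x_{ij}$ is the number of requests from $i$ to $j$.

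Waiting never helps. We may also perform all drop-offs at a stop before its pick-ups, since moving a drop-off ahead of an adjacent pick-up increases neither a ride time nor the occupancy. With this order, a profile $x$ respects the capacity exactly if
$$\sum_{i\le v<j}x_{ij}\le c\qquad\text{for } v=1,\dots,h-1. \tag{C}$$

Listing the feasible profiles and solving an integer program gives the following result.

**Theorem 5 (⋆).** *MinTurn without time windows can be solved deterministically in time $O^*(h^{4ch}+(ch)^{O(h^2)})$. It can also be solved by a bounded-error randomized algorithm in time $O^*((ch)^{O(h^2)})$.*

As $c\le n$, the second bound is polynomial for every fixed $h$. We now remove the parameter $c$ in two cases.

**Theorem 6.** *MinTurn without time windows and without service times can be solved in time $O^*(2^{O(h^6\log^3h)})$.*

*Proof.* For a set $S$ of stops, call a type $(i,j)$ *allowed* if $i,j\in S$ and driving from $i$ to $j$ through all intermediate stops of $S$ takes at most $\alpha t_{i,j}$. Let $F_S\subseteq\{0,1\}^m$ consist of the incidence vectors of sets of pairwise non-overlapping allowed types.

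By interval coloring, the profile of a feasible subroute with stop set $S$ is a sum of $c$ vectors from $F_S$. Conversely, every such sum satisfies (C). It also keeps the service promise, since omitting unused stops of $S$ cannot lengthen a ride. Thus $N^\uparrow$ is the least number of loads, for $\kappa=c$, that sum to $\bar x$. We find it with at most $n$ applications of Lemma 1. ∎

The second case is harder, because service times make the passengers of a vehicle delay one another.

**Theorem 7.** *MinTurn without time windows and without shortcuts is FPT in $h$.*

By Theorem 6, we may assume $t_{\rm s}\ge1$. We first express boarding orders as labelings. We then show that very restricted labelings suffice, and describe those by a polytope whose dimension depends only on $h$. Define
$$\gamma_i=\sum_{v=i}^{h-1}\min\left\{2n,\frac{(\alpha-1)t_{v,v+1}}{t_{\rm s}}\right\},\qquad g_i=\lfloor\gamma_i\rfloor,\qquad \delta_{ij}=g_i-g_j-\lfloor\gamma_i-\gamma_j\rfloor .$$
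Note that $\delta_{ij}\in\{0,1\}$.

Number the waypoints of an ascending subroute by $1,2,\dots$. Suppose that a passenger $p$ of type $(i,j)$ is picked up at waypoint $u_p$ and dropped off at waypoint $w_p$. Without shortcuts and waiting, the ride time is $t_{i,j}+t_{\rm s}(w_p-u_p-1)$. Since $w_p-u_p-1<2n$, the truncation at $2n$ has no effect, and the promise is kept exactly if
$$w_p-u_p-1\le\lfloor\gamma_i-\gamma_j\rfloor=g_i-g_j-\delta_{ij}. \tag{P}$$

Fix an integer vector $0\le x\le\bar x$ and a set of passengers with these type counts. Let $M_i$ be the number of their pick-ups and drop-offs at stops $1,\dots,i$, with $M_0=0$. Set
$$A_i=M_i+g_i+1,\qquad B_j=M_{j-1}+g_j+1.$$
These are affine functions of $x$. A *labeling* of $x$ gives each passenger $p$ two integers $(a_p,b_p)$ such that:

- **(L1)** $a_p\le A_{o_p}$ and $b_p\ge B_{d_p}$;
- **(L2)** the *gap* $a_p-b_p$ is at least $\delta_{o_pd_p}$;
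- **(L3)** passengers with the same origin have distinct $a$-labels, and passengers with the same destination have distinct $b$-labels.

**Lemma 3.** *The vector $x$ is the profile of a feasible ascending subroute if and only if it satisfies (C) and has a labeling.*

*Proof.* Given a feasible subroute, put $a_p=u_p+g_i+1$ and $b_p=w_p+g_j$ for each passenger $p$ of type $(i,j)$. Then (L1) follows from $u_p\le M_i$ and $w_p>M_{j-1}$. Condition (L2) is a restatement of (P), and (L3) and (C) are immediate.

Conversely, suppose that $x$ satisfies (C) and has a labeling. At each stop, perform the drop-offs by increasing $b$-label, followed by the pick-ups by increasing $a$-label. This respects the capacity. Consider a passenger $p$ of type $(i,j)$.

If $s$ pick-ups follow that of $p$ at stop $i$, then $u_p=M_i-s$, while (L1) and (L3) give $a_p\le A_i-s$. Thus $a_p\le u_p+g_i+1$. If $s'$ drop-offs precede that of $p$ at stop $j$, then $w_p=M_{j-1}+1+s'$ and $b_p\ge B_j+s'=w_p+g_j$. Together with (L2), these inequalities imply (P). ∎

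The next lemma is the key step.

**Lemma 4.** *If $x$ has a labeling, then it has one in which every gap is 0 or 1.*

*Proof.* Let $p$ be a passenger with gap at least 2, and put $\beta=b_p$. We reduce the gap of $p$ by one while ensuring that all gaps in $\{0,1\}$ stay in $\{0,1\}$. Repeating this until $p$ has gap 1, and then moving on to the next passenger, proves the lemma.

Call a passenger *low* if its labels are $(\beta+1,\beta)$, and *high* if they are $(\beta+2,\beta+1)$. View these passengers as edges of a bipartite multigraph between origins and destinations, with a separate copy of each stop on each side. By (L3), every vertex meets at most one low and at most one high edge. The destination $d_p$ meets no low edge, because $p$ uses label $\beta$ there.

The component of $d_p$ is therefore a path $\Pi$ starting at $d_p$, possibly without edges. It enters each of its origins by a high edge and each further destination by a low edge. Exchange the labels $\beta+1$ and $\beta+2$ at every origin of $\Pi$. Exchange the labels $\beta$ and $\beta+1$ at every destination of $\Pi$.

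This preserves (L3). It also preserves (L1), because $\beta+2$ was already used at each origin of $\Pi$ and $\beta$ at each destination of $\Pi$. It remains to examine the gaps.

- The edges of $\Pi$ switch between low and high, so they keep gap 1.
- The label $b_p$ becomes $\beta+1$. The label $a_p$ does not change: if the origin $o_p$ lies on $\Pi$, a high edge uses $\beta+2$ there, so $a_p>\beta+2$. The gap of $p$ thus drops by one and remains at least 1.
- At every vertex of $\Pi$ except the last, both exchanged labels belong to $p$ or to edges of $\Pi$. Hence at most one further label changes. It is either an $a$-label going from $\beta+1$ to $\beta+2$, or a $b$-label going from $\beta+1$ to $\beta$. The gap of its passenger grows by one. That gap was not 1, since otherwise the passenger would be low or high and would lie on $\Pi$.

So (L2) is preserved, and no gap in $\{0,1\}$ leaves this set. ∎

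If we scan such a labeling by increasing $b$-label, conflicts can occur only within one step or between consecutive steps. The labelings can therefore be represented by walks in a digraph whose size depends only on $h$. This leads to the following description.

**Lemma 5 (⋆).** *For some $d=2^{O(h\log h)}$, one can construct in time $O^*(d^{O(1)})$ a polytope $\mathcal P\subseteq\mathbb R^d$ with encoding length $d^{O(1)}\log(2n)$ and the following property. The projections of its integer points to the first $m$ coordinates are exactly the profiles of feasible ascending subroutes, including $0$.*

*Proof of Theorem 7.* Goemans and Rothvoss [7] prove the following. Given a rational polytope $\mathcal P'$ and a rational polyhedron $\mathcal Q$ in dimension $d'$, one can decide whether some non-negative integer combination of integer points of $\mathcal P'$ lies in $\mathcal Q$ in time
$$\mathrm{enc}(\mathcal P')^{2^{O(d')}}\,\mathrm{enc}(\mathcal Q)^{O(1)},$$
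where enc denotes the encoding length of an inequality description.

Take $\mathcal P'=\{1\}\times\mathcal P$. For $N=0,\dots,n$, let $\mathcal Q$ require that the first coordinate equals $N$ and the next $m$ coordinates equal $\bar x$. The least $N$ with a positive answer is $N^\uparrow$. Since $(\log 2n)^s\le s^{O(s)}n$ for $s\ge2$, the running time is $O^*(f(h))$ for a computable function $f$. Lemma 2 then gives $\tau$. ∎

## 7 Conclusion

We classified liDARP and MinTurn with time windows for all combinations of $k$, $c$, $h$, and $t$. Without time windows, MinTurn is FPT in $c$ and $h$, and it is FPT in $h$ alone when shortcuts or service times are absent. With shortcuts and unbounded $c$ and $h$, it has no constant-factor approximation unless P = NP.

Three questions remain open for MinTurn without time windows. Is it FPT in $h$ when shortcuts and service times are both present? Can the triply exponential dependence on $h$ in Theorem 7 be reduced? Is there a constant-factor approximation when there are no shortcuts?

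## References

1. Barth, J., Reiter, K., Schmidt, M.: The line-based dial-a-ride problem with transfers. ATMOS 2025, OASIcs 137, article 17 (2025)
2. Bjelde, A., et al.: Tight bounds for online TSP on the line. ACM Trans. Algorithms 17(1) (2021)
3. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Oper. Res. Lett. 34(5) (2006)
4. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms 16(1) (2020)
5. Elffers, J., de Weerdt, M.: Scheduling with two non-unit job lengths is NP-complete. arXiv:1412.3095
6. Feige, U., Kilian, J.: Zero knowledge and the chromatic number. J. Comput. Syst. Sci. 57(2) (1998)
7. Goemans, M.X., Rothvoss, T.: Polynomiality for bin packing with a constant number of item types. J. ACM 67(6) (2020)
8. Goldreich, O., Micali, S., Wigderson, A.: Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. J. ACM 38(3) (1991)
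9. Jansen, K., Ohnesorge, F., Schumacher, B.: A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328 (2026)
10. Kannan, R.: Minkowski's convex body theorem and integer programming. Math. Oper. Res. 12(3) (1987)
11. Kirkpatrick, D.G., Hell, P.: On the complexity of general graph factor problems. SIAM J. Comput. 12(3) (1983)
12. Koana, T., Kumabe, S.: High-multiplicity bin packing is FPT. arXiv:2609.16923 (2026)
13. Lauerbach, A., Reiter, K., Schmidt, M.: The complexity of counting turns in the line-based dial-a-ride problem. SOFSEM 2025; arXiv:2409.15192
14. Lin, B.: The parameterized complexity of the k-biclique problem. J. ACM 65(5) (2018)
15. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica 7(1) (1987)
16. de Paepe, W.E., Lenstra, J.K., Sgall, J., Sitters, R.A., Stougie, L.: Computer-aided complexity classification of dial-a-ride problems. INFORMS J. Comput. 16(2) (2004)
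17. Petrank, E.: The hardness of approximation: gap location. Comput. Complex. 4 (1994)
18. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3) (1998)
19. Reiter, K., Schmidt, M., Stiglmayr, M.: The line-based dial-a-ride problem. ATMOS 2024, OASIcs 123, article 14 (2024)
20. Seidl, H., Schwentick, T., Muscholl, A., Habermehl, P.: Counting in trees for free. ICALP 2004
21. Vizing, V.G.: On bounds for the incidentor chromatic number of a directed weighted multigraph. J. Appl. Ind. Math. 1(4) (2007)
22. Zhao, J., Xiao, M.: Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021 (2026)

## Appendix

### Remaining Proofs for the Hardness Results

**Proof of Theorem 3.** *Part 1.* Deciding whether a graph contains $K_{q,q}$ as a subgraph is W[1]-hard in $q$ [14]. Passing to the bipartite double cover, we may assume that the graph is bipartite. We may also assume that $q\ge2$ and that there are at least $q^2$ edges.

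Create one stop per vertex, with the left side before the right side, and set all distances to 1. Every edge becomes an ascending request with window $[0,2q-1]$. Set $k=1$ and $c=q^2$; the horizon is $t=2q$.

A tour uses at most $2q$ stops. A bipartite graph on at most $2q$ vertices has at most $q^2$ edges, with equality only for $K_{q,q}$. Conversely, one subtour can serve all edges of a $K_{q,q}$. Thus $q^2$ requests can be served exactly if the biclique exists.

For MinTurn, append two stops at distance 1 from each other and $2q$ from all other stops. Add $q^2-1$ requests between them in one direction and one request in the other, all with window $[0,2q-1]$. No tour serves both old and new requests. All $q^2$ new requests can be served, but this takes at least two turns. The optimum is therefore always $q^2$, and $\tau=1$ exactly if the biclique exists.

*Part 2.* It is NP-complete to decide whether the vertex set $\{1,\dots,3k\}$ of a graph can be covered by $k$ disjoint paths on three vertices [11]. Create the stops $o_1,d_1,\dots,o_{3k},d_{3k}$ in this order. The distance between $d_u$ and $o_v$ is 1 if $u=v$ or $uv$ is an edge. All other distances are 2, so the triangle inequality holds. Each vertex $v$ gives a request $([o_v,d_v],[0,5])$. There are $k$ vehicles of capacity 1.

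Each ride and each move between rides takes at least one time unit. A vehicle can therefore serve at most three requests. It can serve $u,v,w$ in this order exactly if $uv$ and $vw$ are edges. Hence all requests can be served exactly if the paths exist.

For MinTurn, append two stops at distance 1 from each other and 6 from all other stops. Add $3k$ ascending requests between them, with window $[0,5]$. No vehicle serves both old and new requests. A vehicle can serve at most three new requests, and serving three takes five turns. The optimum is now always $3k$, with three requests per vehicle.

If the paths do not exist, some vehicle must serve three new requests, so $\tau=5$. If they exist, orient each path so that the vertex number decreases at most once. Its tour then has at most three turns, so $\tau\le3$. ∎

### Remaining Proofs for the Parameterized Algorithms

**Proof of Lemma 1.** Choose $q=O(m\log(2m\Delta))$ with $2^q>(2q\Delta+1)^{m+1}$. By the pigeonhole principle:

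> (∗) Any family of $q$ vectors in $\{-\Delta,\dots,\Delta\}^{m+1}$ has two disjoint subfamilies, not both empty, with equal sums.

Describe a solution by the numbers $\mu_{v,f}$ of copies of vector $f$ in load $v$. Among optimal solutions, choose one maximizing $\sum\mu_{v,f}^2$. By strict convexity, there is no $\xi\ne0$ for which both $\mu+\xi$ and $\mu-\xi$ describe optimal solutions.

*Observation 1: Every load uses fewer than $q$ distinct vectors.* Otherwise, apply (∗) to the vectors $(f,1)$ for $q$ of them. Add one copy of each vector in the first subfamily, and remove one copy of each vector in the second. This change and its negative both preserve the load and its number of summands, a contradiction.

Call a load *mixed* if it uses at least two distinct vectors.

*Observation 2: Fewer than $q$ loads are mixed.* Otherwise, choose distinct vectors $f_v,f'_v$ in each of $q$ mixed loads, and apply (∗) to the vectors $(f_v-f'_v,0)$. In the loads of the first subfamily, replace one copy of $f'_v$ by $f_v$. In those of the second, do the reverse. Again, this change and its negative are both valid and preserve the total sum, a contradiction.

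Every remaining load has the form $\kappa f$ with $f\in\bigcup\mathcal F$. Let $\nu_f$ count these loads. Keeping the mixed loads, $\sum\nu_f$, and $\sum\nu_ff$ fixed, choose $\nu$ anew to maximize $\sum\nu_f^2$. The argument of Observation 1 shows that fewer than $q$ of the $\nu_f$ are nonzero.

We can therefore enumerate the number $s<q$ of mixed loads, a set of fewer than $q$ vectors for each of them, and the support of $\nu$. There are $(\Delta+1)^{O(mq^2)}$ choices. For each choice, we check that each of the $s$ sets lies in a member of $\mathcal F$ and that the support of $\nu$ lies in $\bigcup\mathcal F$. We then maximize $\|y\|_1$ over non-negative integers $\mu,\nu$ supported on these sets, subject to
$$\sum_f\mu_{v,f}=\kappa\quad(1\le v\le s),\qquad \sum_f\nu_f=k-s,\qquad y:=\sum_{v,f}\mu_{v,f}f+\kappa\sum_f\nu_ff\le\bar x .$$
This integer program has at most $q^2$ variables. Kannan's algorithm [10] solves integer programs with $N$ variables in time $O^*(N^{O(N)})$, which gives the stated bound. ∎

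**Proof of Theorem 5.** A feasible ascending subroute serves at most $ch$ requests, and its profile lies in $\{0,\dots,c\}^m$. If $Y$ is the set of these profiles, then
$$N^\uparrow=\min\Big\{\sum_{x\in Y}\nu_x\ :\ \sum_{x\in Y}\nu_xx=\bar x,\ \nu\in\mathbb N_0^Y\Big\}.$$
Eisenbrand and Weismantel [4] solve integer programs with non-negative variables, $m$ equations, matrix entries bounded by $\Delta$, and right-hand side $\bar x$ in time $(m\Delta)^{O(m)}\|\bar x\|_\infty^2$. Here this is $O^*((ch)^{O(h^2)})$. It remains to compute $Y$.

For the deterministic bound, we enumerate subroutes as in [13]. Passengers of one type may be assumed to leave in their boarding order, because exchanging the drop-offs of two nested rides does not increase the longer ride time. A subroute is then determined by a word of length at most $2ch$ over $2m<h^2$ symbols, one for picking up and one for dropping off each type. We test all of these at most $h^{4ch}$ words.

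For the randomized bound, we test each $x\le\bar x$ that satisfies (C). With drop-offs first and no waiting, $x$ determines a sequence of pick-up and drop-off slots together with their timestamps. Join a pick-up slot at $i$ to a drop-off slot at $j>i$ if this ride would keep the promise. Then $x\in Y$ exactly if this bipartite graph has a perfect matching with $x_{ij}$ edges of each type $(i,j)$.

Number the types from $0$ to $m-1$, and give edges of type number $s$ the weight $(ch+1)^s$. A perfect matching has at most $ch$ edges, so its weight determines its type counts. The existence of a perfect matching of prescribed weight can be decided in randomized time polynomial in the graph size and the largest weight. (For weights 0 and 1 this is shown in [15]; larger weights are handled by subdividing edges.) We repeat each of the at most $(c+1)^m$ tests until the total error probability is at most $1/3$. The overall time is $O^*((ch)^{O(h^2)})$. ∎

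**Proof of Lemma 5.** We first define a digraph. A *state* is a triple $(K,O,D)$, where $O$ and $D$ are sets of stops. The set $K$ consists of triples $(i,j,\epsilon)$ with $i<j$, $i\in O$, $j\in D$, and $\epsilon\in\{\delta_{ij},1\}$. No two triples in $K$ may share $j$, and no two may share both $i$ and $\epsilon$. There are at most $(2h+1)^h4^h$ states.

There is an arc, possibly a loop, from $(K,O,D)$ to $(K',O',D')$ if:

- $O'\subseteq O$ and $D\subseteq D'$;
- for every $(i,j,1)\in K$, we have $i\in O'$, and $K'$ contains no triple of the form $(i,j',0)$.

With $H=\{1,\dots,h\}$, let $s=(\emptyset,H,\emptyset)$ and $s'=(\emptyset,\emptyset,H)$. Put $R=2nh+2$. For $0\le x\le\bar x$ we have $M_i\le2n$ and $g_i\le2n(h-1)$, so $1\le A_i,B_j<R$.

We claim that $x$ has a labeling exactly if there is a walk $(K_\rho,O_\rho,D_\rho)_{\rho=0}^R$ from $s$ to $s'$ such that:

- **(W1)** the sets $K_\rho$ contain in total $x_{ij}$ triples of the form $(i,j,\cdot)$, for all $i<j$;
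- **(W2)** each stop $i$ lies in $O_\rho$ for exactly $A_i+1$ indices $\rho$;
- **(W3)** each stop $j$ is missing from $D_\rho$ for exactly $B_j$ indices $\rho$.

Given a labeling, Lemma 4 lets us assume that all gaps are 0 or 1. Set
$$K_\rho=\{(o_p,d_p,a_p-b_p):b_p=\rho\},\qquad O_\rho=\{i:\rho\le A_i\},\qquad D_\rho=\{j:\rho\ge B_j\}.$$
By (L1)–(L3), these are states, and consecutive ones are joined by arcs. All labels lie strictly between $0$ and $R$, so the walk runs from $s$ to $s'$ and satisfies (W1)–(W3).

Conversely, take such a walk. The sets $O_\rho$ shrink and the sets $D_\rho$ grow, so (W2) and (W3) force them to have the form displayed above. For each $(i,j,\epsilon)\in K_\rho$, give one passenger of type $(i,j)$ the labels $(\rho+\epsilon,\rho)$. Then (L1) holds because $i\in O_{\rho+\epsilon}$ and $j\in D_\rho$, and (L2) holds because $\epsilon\ge\delta_{ij}$. A violation of (L3) would involve two triples in one state or in consecutive states. The definitions of states and arcs exclude both. This proves the claim.

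It remains to describe the walks by linear constraints. For each arc $e$, use integer variables $y_e,\varphi_e\ge0$, where $y_e$ counts the traversals of $e$. Write $\mathrm{in}_y(v)$ and $\mathrm{out}_y(v)$ for the sums of $y$ over the arcs entering and leaving state $v$, and likewise for $\varphi$. With $[\cdot]$ denoting an indicator, require
$$\sum_ey_e=R,\qquad \mathrm{out}_y(v)-\mathrm{in}_y(v)=[v=s]-[v=s']\quad\text{for all }v,$$
$$\varphi_e\le Ry_e\quad\text{for all }e,\qquad \mathrm{in}_\varphi(v)-\mathrm{out}_\varphi(v)=\mathrm{in}_y(v)\quad\text{for all }v\ne s .$$

A walk of length $R$ from $s$ to $s'$ gives a solution: send one unit of $\varphi$ along each of its nonempty prefixes.

Conversely, given a solution, let $Z$ be the set of states that cannot be reached from $s$ through arcs with $y_e>0$. No $\varphi$-flow enters $Z$. Summing the last equation over $Z$ shows that $\mathrm{in}_y(v)=0$ for all $v\in Z$, and hence also $\mathrm{out}_y(v)=0$. The multigraph with $y_e$ copies of each arc $e$ is thus connected apart from isolated states. By the degree conditions, it has an Euler trail from $s$ to $s'$.

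This trail visits each state $v$ exactly $\mathrm{in}_y(v)+[v=s]$ times. Since $A_i$ and $B_j$ are affine in $x$, conditions (W1)–(W3) are linear equations in $x$ and $y$. Let $\mathcal P$ be the set of real vectors $(x,y,\varphi)$ satisfying all these constraints, together with (C) and $0\le x\le\bar x$. It is bounded and has $2^{O(h\log h)}$ variables and constraints, whose coefficients are integers of absolute value $O(nh)$. By the claim and Lemma 3, its integer points project exactly to the feasible profiles. ∎
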